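# Error Bounds and Optimality Criteria for Finitely Many Holomorphic Constraints in Complex Banach Space, without Constraint Qualification

Claude

*Autonomous unpublished manuscript*

Our subject is the problem

(P) *Minimize* $\operatorname{Re} f(z)$ *subject to* $z\in X$, $g(z)\in S$,

with $X$ open in a complex Banach space $E$, $S$ a polyhedral cone in $\mathbf C^m$, $f:X\to\mathbf C$ and $g:X\to\mathbf C^m$. Its feasible set is denoted by $Y$.

For $E=\mathbf C^n$, Duca [10], following Abrams and Ben-Israel [1], compared seven constraint qualifications and used them to obtain Kuhn–Tucker multipliers. That theory has an exact real counterpart. We show that when no qualification is assumed, complex programming behaves better than real programming. *Suppose that $g$ is holomorphic.*

**(A)** Near every feasible point there is an error bound $\operatorname{dist}(z,Y)^N\le C\operatorname{dist}(g(z),S)$, for some $N$ and $C$. No regularity, convexity, compactness or Fredholm condition is needed.

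**(B)** If $X=E$ and $g$ is a continuous polynomial map of degree at most $d$, one can take
$$N=(2m+1)\,d\,(2d-1)^{2m}+1,$$
whatever the dimension of $E$. Some such systems require $N\ge d^m$.

**(C)** If $f$ is holomorphic too, a feasible point is a local minimum point if and only if it is one on every complex affine subspace of dimension at most $m+1$ through it.

The real analogues of all three statements are false. We prove them for a wider class of data, which may depend on conjugates.

In finite dimension, (A) is Łojasiewicz's inequality [6], [18]. In real infinite-dimensional spaces, inequalities of that kind need extra hypotheses, typically a Fredholm Hessian [21], [14]. The exponents for general polynomial inequality systems in [17], [4] grow at least exponentially with the number of variables, so (B) is new already in $\mathbf C^n$.

The closest earlier work concerns complex *equations*. Ji, Kollár and Shiffman [16] bounded the exponent for polynomial equations in $\mathbf C^n$ in terms of $d$ and $m$. Ramis [20] developed the theory of sets defined by finitely many holomorphic equations in Banach space. We claim nothing new for $S=\{0\}$. Dimension-free bounds in commutative algebra follow from [2], which we do not use.

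There are four sections. Section 1 collects the tools. Section 2 proves (A), and Section 3 proves (B). Section 4 contains (C), a randomized test of local optimality, and a Kuhn–Tucker theorem without constraint qualification.

## 1. Notation and Auxiliary Results

We write $g(z)$ for the $g(z,\bar z)$ of [10], and $|\cdot|$ for Euclidean norms. Let
$$S=\{y:\operatorname{Re}\langle y,u_k\rangle\ge0,\ k=1,\dots,p\}.$$
Its polar $S^*$ is the cone generated by the $u_k$. Put
$$G_k(z)=\operatorname{Re}\langle g(z),u_k\rangle,\qquad \varphi=\sum_{k=1}^p\min\{G_k,0\}^2,\qquad \rho=\sqrt\varphi .$$
Then $Y=\{\rho=0\}$ and $\rho(z)\le C\operatorname{dist}(g(z),S)$.

DEFINITION 1. *A map $g$ from $X$ to a finite-dimensional space has* rank at most $r$ *if $g=\Phi\circ h$, where $h:X\to\mathbf C^r$ is holomorphic and $\Phi$ is real-analytic on an open set containing $h(X)$. It has* polynomial rank at most $r$ *if, moreover, $X=E$, $h$ is a continuous polynomial map, and $\Phi(y)$ is a polynomial in $y,\bar y$.*

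A holomorphic $g$ has rank at most $m$. Every real-analytic map on an open subset of $\mathbf C^n$ has rank at most $n$.

Recall that a locally bounded function on an open subset of $E$ is holomorphic if its restrictions to finite-dimensional subspaces are. We also use four classical results.

**(K1)** *Łojasiewicz's inequality* [6, §6]. If $u$ is continuous and subanalytic near $0\in\mathbf R^\nu$ and $u(0)=0$, then $\operatorname{dist}(t,u^{-1}(0))\le C|u(t)|^\beta$ near $0$, for some $C,\beta>0$.

**(K2)** *Hironaka's theorems* (see [7]). A complex hypersurface in $\mathbf C^l$ is locally the image of an $(l-1)$-dimensional manifold under a proper holomorphic map. For a nonzero ideal of holomorphic germs at $0\in\mathbf C^l$, there is a proper modification of a neighbourhood of $0$ by a manifold on which the ideal becomes locally principal.

**(K3)** *The discriminant* [13, Ch. 13]. On polynomials of degree at most $e$ in $\nu$ variables, $e\ge2$, there is a real form $\operatorname{Disc}$ of degree $(\nu+1)(e-1)^\nu$ in the coefficients. It vanishes on every polynomial with a singular zero, and it does not vanish on $1+x_1^e+\dots+x_\nu^e$.

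**(K4)** *The theorems of Lelong and Wirtinger* [9, Ch. 3]. The part of a complex algebraic curve through $0$ in the ball $|\xi|<\delta$ has area at least $\pi\delta^2$. This area is the sum of the areas of its projections on the coordinate axes, counted with multiplicity.

LEMMA 1. *Let $q_1^*,\dots,q_l^*$ be nonzero forms of degree at most $D$ on $\mathbf R^\nu$, and let $\theta>0$. There is $c>0$ with the following property. Let $q_i$ be any polynomials with leading forms $q_i^*$, let $0<\delta\le1$, and let a measurable set $\Omega$ fill at least the fraction $\theta$ of the ball $|u|<\delta$. Then at some point of $\Omega$ we have $|q_i|\ge c\delta^D$ for all $i$.*

*Proof.* Consider polynomials $q$ of degree at most $D$ with coefficient norm $1$. They form a compact set, and each has a null zero set. Hence the measure of $\{|u|<1:|q(u)|\le\eta\}$ tends to $0$ with $\eta$, uniformly in $q$. Choose $\eta$ so that this set always fills less than the fraction $\theta/l$ of the unit ball. Apply this to the normalizations of the polynomials $q_i(\delta u)$, whose coefficient norms are at least $\delta^D\|q_i^*\|$. ∎

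LEMMA 2. *Let $W$ be a complex Banach space, let $a(t,w)$ be a nonzero holomorphic germ at the origin of $\mathbf C^l\times W$, and let $t_j\to0$ in $\mathbf C^l$. Along a subsequence, there are a generically locally biholomorphic germ $\sigma:(\mathbf C^l,0)\to(\mathbf C^l,0)$ and points $t_j'\to0$ with $\sigma(t_j')=t_j$, such that*
$$a(\sigma(t),w)=e(t)\,\tilde a(t,w).$$
*Here $e$ and $\tilde a$ are holomorphic germs, $e\not\equiv0$ and $\tilde a(0,\cdot)\not\equiv0$.*

*Proof.* The case $l=0$ is trivial. Let $a$ be bounded on a product of balls $U\times B$. The germs $a(\cdot,w)$, $w\in B$, generate a nonzero ideal $I$ in the Noetherian ring of germs at $0\in\mathbf C^l$. Choose generators $a_i=a(\cdot,w_i)$, $i=1,\dots,q$.

The bounded holomorphic functions on $U$ whose germs lie in $I$ form a Banach space. Indeed, by Krull's intersection theorem, membership in $I$ is given by linear conditions, each involving finitely many Taylor coefficients. This space is the union, over large integers $\nu$, of its closed convex symmetric subsets
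$$\{u:\ |u(t)|\le\nu\max_i|a_i(t)|\ \text{ for }|t|<1/\nu\}.$$
By Baire's theorem one of them contains a ball about $0$. Hence, for $t$ near $0$,
$$|a(t,w)|\le C\max_i|a_i(t)|\qquad\text{for all }w\in B.\tag{1}$$

Let $\sigma$ be the modification given by (K2). Lift the $t_j$, use properness to pass to a convergent subsequence, and take coordinates centred at its limit. The local ideal generated by the $a_i\circ\sigma$ is principal, so one of them generates it, say $e=a_1\circ\sigma$.

By (1), the quotient $\tilde a(t,w)=a(\sigma(t),w)/e(t)$ is bounded for small $t$ and $w\in B$. By Riemann's extension theorem it is holomorphic on finite-dimensional subspaces, hence holomorphic. Since $\tilde a(0,w_1)=1$ and $B$ is connected, the germ of $\tilde a(0,\cdot)$ at $0$ is nonzero. ∎

## 2. A Łojasiewicz Theorem in Complex Banach Space

The fibres of a holomorphic map need not vary continuously. The next lemma restores Hölder continuity along a sequence by changing only the finite-dimensional target. The idea of modifying the target comes from local flattening [15]. The successive Weierstrass projections are as in [20].

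LEMMA 3. *Let $h:(E,0)\to(\mathbf C^r,0)$ be a holomorphic germ and let $z_j\to0$. Along a subsequence, the following hold.*

(a) *There are a holomorphic germ $\tau:(\mathbf C^l,0)\to(\mathbf C^r,0)$, points $t_j\to0$ with $\tau(t_j)=h(z_j)$, and $C,\alpha,\eta>0$ such that*
$$\operatorname{dist}\big(z_j,\,h^{-1}(\tau(t))\big)\le C|t-t_j|^\alpha\qquad\text{for }|t|<\eta .$$

(b) *There are a subspace $L\subseteq E$ of dimension at most $r$ and points $z_j'\in L$ with $z_j'\to0$ and $h(z_j')=h(z_j)$.*

*Proof.* (i) *Choice of the parameters.* Call $(\tau,(t_j))$ a *lift of dimension $l$* if $\tau$ is a germ as in (a), $t_j\to0$, and $\tau(t_j)=h(z_j)$ along some subsequence. The identity gives a lift of dimension $r$. Let $l\ge0$ be the least possible dimension. For every lift of this dimension,
$$\text{a nonzero germ }e(t)\text{ vanishes at only finitely many }t_j.\tag{2}$$
This is clear if $l=0$. Otherwise, if (2) failed, we could lift infinitely many $t_j$ to a resolution of $\{e=0\}$, by (K2). A convergent subsequence would then give a lift of dimension $l-1$.

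Fix a lift of dimension $l$ and put $H(t,z)=h(z)-\tau(t)$, with components $H_1,\dots,H_r$.

(ii) *A triangular system.* For $k=0,1,\dots$ we construct splittings
$$E=\mathbf Cv_1\oplus\dots\oplus\mathbf Cv_k\oplus W_k,\qquad z=x_1v_1+\dots+x_kv_k+w_k,$$
with $W_k$ closed and $W_{k-1}=\mathbf Cv_k\oplus W_k$. We also construct monic polynomials $P_i(x_i;t,w_i)$ of positive degree in $x_i$, whose other coefficients are holomorphic germs vanishing at the origin. Put
$$\Gamma_k=\{(t,z):P_1=\dots=P_k=0\}.$$
We start with $W_0=E$ and with $\Gamma_0$ the whole space.

Suppose that stage $k\le r$ has been reached. Over each small $(t,w_k)$ lie $\Delta_k=\prod_{i\le k}\deg P_i$ points of $\Gamma_k$, counted with multiplicity. They tend to the origin with $(t,w_k)$. Let
$$\chi_\nu(\lambda;t,w_k)=\prod\big(\lambda-H_\nu(t,z)\big),$$
where the product runs over these points. The coefficients of $\chi_\nu$ are holomorphic. Indeed, the power sums of its roots arise from the powers of $H_\nu$ by applying in turn the operators
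$$u\longmapsto\frac1{2\pi\sqrt{-1}}\oint u\,\frac{\partial P_i/\partial x_i}{P_i}\,dx_i,\qquad i=1,\dots,k.$$

Let $\gamma_\nu(t,w_k)$ be the lowest coefficient of $\chi_\nu$ that is not identically zero, and put $a_k=\gamma_1\cdots\gamma_r$. Where $a_k\ne0$, the nonzero roots of each $\chi_\nu$ are locally bounded away from $0$. Therefore:

(3) *If $H$ vanishes at one point of a path in $\Gamma_k$ on which $a_k\neq0$, then it vanishes on the whole path.*

Apply Lemma 2 to $a_k$ and pull back by $\sigma$ everything constructed so far. We again have a lift of dimension $l$. Nonzero germs stay nonzero, and (2) and (3) persist. Keeping the notation, we now have
$$a_k=e_k(t)\,\tilde a_k(t,w_k),\qquad e_k\not\equiv0,\qquad\tilde a_k(0,\cdot)\not\equiv0.$$

If $\tilde a_k(0,0)\ne0$, stop. Otherwise choose $v_{k+1}\in W_k$ with $\tilde a_k(0,xv_{k+1})\not\equiv0$, and a closed complement $W_{k+1}$ of $\mathbf Cv_{k+1}$ in $W_k$. The argument principle gives a Weierstrass polynomial $P_{k+1}$ with the same zeros as $\tilde a_k$ near the origin. We stop at the latest when $P_{r+1}$ has been constructed.

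Only finitely many germs are involved, so we may work in fixed small neighbourhoods of the origin. By (2), we may assume $e_k(t_j)\ne0$ for all $k$ and $j$.

(iii) *Good points.* Fix a large $j$. Call a small solution $z$ of $H(t_j,z)=0$ *good* if $a_k(t_j,w_k)\ne0$ for some $k$. The least such $k$ is its *level*, and $k\le r$. For $i<k$ we have $\tilde a_i(t_j,w_i)=0$, so $(t_j,z)\in\Gamma_k$.

Suppose that $z$ is not good. Then the construction reached $P_{r+1}$, and $(t_j,z)\in\Gamma_{r+1}$. For this $t_j$, the affine space $z+\operatorname{span}(v_1,\dots,v_{r+1})$ contains only finitely many points of $\Gamma_{r+1}$. On the other hand, $r$ holomorphic equations in $r+1$ variables have no isolated solution. Hence every small solution is a limit of good ones.

(iv) *Transport.* Let $z$ be good of level $k$. Put $b=(t_j,w_k)$, and let $b'=(t,w')$ be any small point of $\mathbf C^l\times W_k$. The function
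$$s\mapsto a_k(b+s(b'-b))$$
is holomorphic for $|s|<2$ and nonzero at $s=0$. Join $0$ to $1$ in this disc by a path that avoids its zeros, except possibly at the endpoint.

The roots of a monic polynomial depending continuously on a real parameter can be numbered continuously. Solving $P_k=0,\dots,P_1=0$ in turn, we lift the path to $\Gamma_k$, starting at $(t_j,z)$. By (3) and continuity, its endpoint $(t,z')$ satisfies $h(z')=\tau(t)$. The $W_k$-component of $z'$ is $w'$.

To estimate $z'-z$, consider a monic polynomial of degree $\Delta$ whose bounded coefficients stay within $\varepsilon$ of their initial values. Its roots stay within $C\varepsilon^{1/\Delta}$ of the initial roots. By connectedness, a continuous root moves by at most $2\Delta C\varepsilon^{1/\Delta}$. The coefficients of the $P_i$ are Lipschitz near the origin, so $k$ applications of this estimate give
$$\|z'-z\|\le C\|b'-b\|^\alpha .\tag{4}$$
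Here $\alpha=1/\prod_i\deg P_i$, and $C$ is independent of $j$, $z$ and $b'$.

Taking $w'=w_k$ and letting good points $z$ tend to $z_j$ proves (a). For (b), take a good point within $1/j$ of $z_j$, and put $t=t_j$, $w'=0$. The endpoint $z_j'$ lies in the span $L$ of the $v_i$ with $i\le r$, and $z'_j\to0$ by (4). ∎

THEOREM 1. *Let $X$ be open in a complex Banach space, let $h:X\to\mathbf C^r$ be holomorphic, and let $z^0\in X$. Let $\psi$ be continuous and subanalytic near $h(z^0)$, with $\psi(h(z^0))=0$. Then there are $C>0$ and $N\ge1$ such that*
$$\operatorname{dist}\big(z,\{\psi\circ h=0\}\big)^N\le C\,|\psi(h(z))|$$
*for all $z$ near $z^0$. In particular, if $g$ has finite rank and $z^0\in Y$, then*
$$\operatorname{dist}(z,Y)^N\le C\rho(z)\qquad\text{near }z^0.\tag{5}$$

*Proof.* We may take $z^0=0$ and $h(0)=0$. Suppose that the assertion fails. Then there are points $z_j\to0$ whose distances $\delta_j$ to $\{\psi\circ h=0\}$ satisfy
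$$|\psi(h(z_j))|<\delta_j^{\,j}.$$
In particular $0<\delta_j\le\|z_j\|$.

Apply Lemma 3(a), and then apply (K1) to $\psi\circ\tau$. This gives zeros $t_j'$ of $\psi\circ\tau$ with $|t_j'-t_j|\le C|\psi(h(z_j))|^\beta$. The fibre $h^{-1}(\tau(t_j'))$ lies in $\{\psi\circ h=0\}$. Hence, for large $j$ in the subsequence,
$$\delta_j\le C'|\psi(h(z_j))|^{\alpha\beta}<C'\delta_j^{\,j\alpha\beta}.$$
This is impossible, since $\delta_j\to0$.

For (5), take $\psi(y)=\big(\sum_k\min\{\operatorname{Re}\langle\Phi(y),u_k\rangle,0\}^2\big)^{1/2}$. ∎

*Example 1* (compare [14]). Let $h(z)=\sum_jz_j^2/j$ on $\ell^2$, with unit vectors $e_j$. On real $\ell^2$, the constraint $h\le0$ defines $\{0\}$, while $h(\delta e_j)=\delta^2/j$. So no error bound holds there, whatever the exponent. On complex $\ell^2$, the same is true of the constraint $\sum|z_j|^2/j\le0$, so finite rank cannot be dropped.

Theorem 1 does apply to $h$ on complex $\ell^2$. Yet $\|h'(\delta e_j)\|=2\delta/j$, so every gradient inequality $\|h'\|\ge c|h|^\theta$ with $\theta<1$ fails near $0$. The usual derivation of error bounds from a gradient inequality is therefore unavailable.

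## 3. An Exponent Independent of the Dimension

The preceding proof gives no value for $N$. For polynomial data, a different argument gives an explicit exponent and a global inequality. We put $\operatorname{dist}(z,\emptyset)=\infty$.

THEOREM 2. *Let $g$ have polynomial rank at most $r$ on a complex Banach space $E$, and let the real polynomials $G_k$ have degree at most $d$, where $r,d\ge1$. Put*
$$N=(2r+1)\,d\,(2d-1)^{2r}+1 .$$
*There is $c>0$, depending on the data, such that*
$$\rho(z)\ge c\left(\frac{\min\{1,\operatorname{dist}(z,Y)\}}{1+\|z\|}\right)^{N}\qquad\text{for all }z\in E.\tag{6}$$

*Proof.* Put $D=2N-2$. We first bound $\varphi$ from below on $r$-dimensional slices in general position. We then move $z$ into such a slice along a fibre of $h$, which does not change $\varphi$.

(i) *Elimination on a slice.* For $J\subseteq\{1,\dots,p\}$, let $\varphi_J=\sum_{k\in J}G_k^2$. The function $\varphi$ is continuously differentiable. At each point it agrees to first order with $\varphi_J$, where $J$ is the set of violated constraints.

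Regard $A\in E^r$ as a linear map $\mathbf C^r\to E$. Let $\Psi(\zeta)$ be the sum of the $2d$-th powers of the $2r$ real coordinates of $\zeta\in\mathbf C^r$. For $y\in E$ and real $\mu,s,\varepsilon$, define
$$\mathcal D_J(y,A,\mu,s,\varepsilon)=\operatorname{Disc}_\zeta\big(\varphi_J(y+A\zeta)+\mu|\zeta|^2+\varepsilon\Psi(\zeta)-s\big),$$
using (K3) with $\nu=2r$ and $e=2d$. This is a continuous real polynomial. It is nonzero, because for $s=-\varepsilon$ its leading coefficient in $\varepsilon$ is $\operatorname{Disc}(\Psi+1)$.

Following the device of [8], let $R_J(y,A,\mu,s)$ be its lowest nonzero coefficient in $\varepsilon$. The image of $(\mu,t)\mapsto(\mu,\mu t^2)$ has interior points, so $R_J(y,A,\mu,\mu t^2)$ is a nonzero polynomial. Write
$$R_J(y,A,\mu,\mu t^2)=\mu^{\kappa_J}\big(Q_J(y,A,t)+\mu\,T_J(y,A,t,\mu)\big),\qquad Q_J\not\equiv0.\tag{7}$$
After the substitution $s=\mu t^2$, each coefficient of the argument of $\operatorname{Disc}$ has degree at most $2d$ in $(y,t)$. Thus $Q_J$ and $T_J$ have degree at most $2d(2r+1)(2d-1)^{2r}=D$ in $(y,t)$.

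We claim that for each fixed $A$ there is $c_A>0$ with the following property. If $t>0$ and $\varphi(y+A\zeta)>0$ for all $|\zeta|\le t$, then
$$\varphi(y+A\zeta)\ge c_A\,(t^2-|\zeta|^2)\,\frac{\min_J|Q_J(y,A,t)|}{(1+\|y\|+t)^D}\qquad\text{for }|\zeta|<t.\tag{8}$$

Indeed, the quotient $\varphi(y+A\zeta)/(t^2-|\zeta|^2)$ tends to infinity at the boundary of the ball, so it attains a minimum $\mu>0$ inside. The function $\varphi(y+A\zeta)+\mu|\zeta|^2$ then has minimum $\mu t^2$ on the closed ball, and it is larger on the boundary.

Add $\varepsilon\Psi$ with small $\varepsilon>0$. The new minimum $s_\varepsilon$ is attained at an interior point, and $s_\varepsilon\to\mu t^2$. By (K3), $\mathcal D_J(y,A,\mu,s_\varepsilon,\varepsilon)=0$ for some $J$. Choose a sequence $\varepsilon\to0$ along which $J$ is constant, divide by the lowest power of $\varepsilon$ in $\mathcal D_J$, and pass to the limit. We obtain $R_J(y,A,\mu,\mu t^2)=0$.

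If $\mu\le1$, then (7) gives
$$|Q_J(y,A,t)|\le C_A\,\mu\,(1+\|y\|+t)^D.$$
If $\mu>1$, the same bound follows from the degree of $Q_J$. This proves (8).

(ii) *Choice of the directions.* Let $Q_J^*(y,A,t)$ be the part of $Q_J$ of highest degree in $(y,t)$. For $b_0,\dots,b_r\in E$, put $A_i=(b_j)_{j\ne i}$. The product
$$\prod_{J,i}Q_J^*(b_i,A_i,t)$$
is a nonzero polynomial in $(b_0,\dots,b_r,t)$. We may therefore fix vectors $b_i$ of norm at most $1/(r+1)$ for which it is not identically zero in $t$.

The map $B\xi=\sum\xi_ib_i$ from $\mathbf C^{r+1}$ to $E$ has norm at most $1$. For every $z\in E$, the polynomial
$$(\xi,t)\longmapsto Q_J(z+B\xi,A_i,t)\tag{9}$$
has the leading form $Q_J^*(B\xi,A_i,t)$. This form is nonzero and does not depend on $z$.

(iii) *Motion along a fibre.* Let $z\notin Y$ and put $6\delta=\min\{1,\operatorname{dist}(z,Y)\}$. The set
$$\{\xi\in\mathbf C^{r+1}:h(z+B\xi)=h(z)\}$$
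contains $0$ and is defined by $r$ complex polynomial equations. Cutting by hyperplanes if necessary, we find in it an irreducible curve $Z$ through $0$. By Bézout's inequality, $\deg Z\le\Delta:=\max\{1,\deg h\}^r$.

A nonconstant coordinate function takes each value at most $\Delta$ times on $Z$. By (K4), there is an index $i$ for which the set
$$V=\{\eta_i:\eta\in Z,\ |\eta|<\delta\}\subset\mathbf C$$
has area at least $\pi\delta^2/((r+1)\Delta)$.

Write $\xi'$ for $\xi$ with its $i$-th coordinate omitted. The set
$$\Omega=\{(\xi,t):\xi_i\in V,\ |\xi'|<\delta,\ 3\delta<t<4\delta\}$$
fills a fraction of the ball of radius $5\delta$ that is bounded below independently of $z$. Apply Lemma 1 to the polynomials (9). We obtain $(\xi,t)\in\Omega$ such that, with $y=z+B\xi$,
$$\min_J|Q_J(y,A_i,t)|\ge c_1\delta^D,$$
where $c_1>0$ is independent of $z$.

For $|\zeta|\le t$ we have $\|y+A_i\zeta-z\|<\sqrt{26}\,\delta<6\delta$. These points are infeasible, so (8) applies.

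Choose $\eta\in Z$ with $|\eta|<\delta$ and $\eta_i=\xi_i$, and put $\zeta=\eta'-\xi'$. Then $|\zeta|<2\delta$, so $t^2-|\zeta|^2>5\delta^2$. Also $y+A_i\zeta=z+B\eta$, and $h$ has the same value there as at $z$. Hence (8) yields
$$\varphi(z)=\varphi(y+A_i\zeta)\ge c_2\,\frac{\delta^{D+2}}{(1+\|z\|)^D}.$$
Since $D+2=2N$, taking square roots gives (6). ∎

*Example 2.* Consider the classical system (see [16], [4])
$$g(z)=(z_2-z_1^d,\ \dots,\ z_m-z_{m-1}^d,\ z_m^d),\qquad S=\{0\}.$$
At the point $z_j=t^{d^{j-1}}$, $t>0$, the distance to $Y$ is at least $t$, while $|g|=t^{d^m}$. So $m$ holomorphic constraints can require $N\ge d^m$.

The same chain in the $2r$ real coordinates of $\mathbf C^r$ has polynomial rank at most $r$ and requires $N\ge d^{2r}$. Thus the best exponent in Theorem 2 lies between $d^{2r}$ and $(2r+1)d(2d-1)^{2r}+1$. We do not determine it exactly.

Finally, take $m=n$. The single constraint $|g(z)|^2\le0$ has degree $2d$ and requires $N\ge2d^n$, both on $\mathbf R^n$ and on $\mathbf C^n$. So (B) fails for real data and for general non-holomorphic data.

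## 4. Optimality Criteria without Constraint Qualification

THEOREM 3. *Let the map $(f,g)$ have rank at most $s$; for holomorphic $f$ and $g$ one may take $s=m+1$. A point $z^0\in Y$ is a local minimum point of* (P) *if and only if it is a local minimum point of* (P) *restricted to $z^0+L$, for every complex subspace $L$ of dimension at most $s$.*

*Proof.* Necessity is clear. Write $(f,g)=\Phi\circ h$, and take $z^0=0$, $h(0)=0$. If $0$ is not a local minimum point, there are feasible $z_j\to0$ with $\operatorname{Re}f(z_j)<\operatorname{Re}f(0)$. Lemma 3(b) gives points $z_j'\to0$, all in one subspace of dimension at most $s$, with the same values of $f$ and $g$. ∎

The number $m+1$ cannot be lowered. In $\mathbf C^{m+1}$, minimize $\operatorname{Re}z_1$ subject to $z_k=z_1^k$ for $k=2,\dots,m+1$. The origin is not a local minimum point, but it is an isolated feasible point in every proper subspace.

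In real $\ell^2$, no finite dimension suffices. The function $\sum_j(x_j^2/j-x_j^3)$ has a strict local minimum at $0$ on every finite-dimensional subspace, yet it is negative at the points $2e_j/j$.

For polynomial data in $\mathbf C^n$, one random slice is enough. Random slices were used in [12] to decide the solvability of polynomial equations. The next result contrasts with the NP-hardness of testing local optimality for an unconstrained real quartic [19].

THEOREM 4. *Let $X=\mathbf C^n$, and let $f,g$ be holomorphic polynomials of degree at most $d$, $d\ge2$. Suppose that their coefficients, the $u_k$ and the point $z^0\in Y$ are Gaussian rational. Local optimality of $z^0$ can be tested by a randomized algorithm in time polynomial in $(pd)^{m+1}$ and the bit size of the data. A local minimum point is always accepted. Any other feasible point is rejected with probability at least $1/2$.*

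*Proof.* Put $s=m+1$. Draw the entries of an $n\times s$ matrix $A$ independently and uniformly from $\{1,\dots,2sd^s\}$, and substitute $z=z^0+A\zeta$. Accept if $\zeta=0$ is a local minimum point of the resulting problem.

The failure of this condition is a sentence with one universal and $2s$ existential real variables. It can be decided in the stated time by [5, Ch. 14]. A local minimum point of (P) is clearly accepted.

Otherwise, translate $z^0$ to $0$ and take $z_j$ as in the preceding proof. Let $Z_j$ be an irreducible component, through $z_j$, of the fibre of $(f,g)$. Along a subsequence, the $Z_j$ have a common codimension $k$ with $1\le k\le s$, and a common degree at most $d^s$. By compactness of the Chow variety, we may assume that their projective closures converge to a cycle $Z$. It contains $0$.

Suppose that the first $k$ columns of $A$ are independent, and that their span $L$ meets the tangent cone of $Z$ at $0$ only in $0$. Then $0$ is isolated in $Z\cap L$. By continuity of proper intersections [9, §12], the sets $Z_j\cap L$ contain points tending to $0$. These points have the same values of $f$ and $g$ as the $z_j$, so the algorithm rejects.

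The excluded matrices are zeros of the Chow form of the tangent cone, which is a determinant if $k=n$. This is a nonzero polynomial of degree at most $sd^s$ in the entries of $A$. By the Schwartz–Zippel lemma, it vanishes with probability at most $1/2$. ∎

We return to multipliers. For $v\in S^*$, put
$$\mathcal L_v(z)=\operatorname{Re}f(z)-\operatorname{Re}\langle g(z),v\rangle,$$
and let a prime denote the real Fréchet derivative. The Kuhn–Tucker conditions of [10, Theorem 4] read $\mathcal L_v'(z^0)=0$ and $\operatorname{Re}\langle g(z^0),v\rangle=0$.

The passage from error bounds to exact penalties [18] is standard, as are sequential Kuhn–Tucker conditions [3]. What Theorems 1 and 2 add is a power rate in Banach space and, for polynomial data, an exponent independent of the dimension.

THEOREM 5. *Let $\operatorname{Re}f$ be continuously differentiable, let $g$ have finite rank, and let $z^0\in Y$. Let $N\ge1$ be an exponent for which* (5) *holds; under the hypotheses of Theorem 2, its explicit value may be used.*

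(I) *The point $z^0$ is a local minimum point of* (P) *if and only if, for some $M>0$, it is an unconstrained local minimum point of $\operatorname{Re}f+M\rho^{1/N}$.*

(II) *In that case there is $C>0$ such that, for every small $\varepsilon>0$, there are $z_\varepsilon\in X$ and $v_\varepsilon\in S^*$ with*
$$\|z_\varepsilon-z^0\|\le\varepsilon,\qquad\rho(z_\varepsilon)\le\varepsilon^{2N},\qquad|v_\varepsilon|\le C\varepsilon^{2-2N},$$
$$\|\mathcal L'_{v_\varepsilon}(z_\varepsilon)\|\le C\varepsilon,\qquad|\operatorname{Re}\langle g(z_\varepsilon),v_\varepsilon\rangle|\le C\varepsilon^2 .$$

*Proof.* Normalize $\operatorname{Re}f(z^0)=0$.

(I) Sufficiency is clear. For necessity, let $z$ be near $z^0$ and choose $z'\in Y$ with $\|z-z'\|\le2\operatorname{dist}(z,Y)$. Then $z'$ is near $z^0$, so $\operatorname{Re}f(z')\ge0$. Since $\operatorname{Re}f$ is locally Lipschitz, (5) gives
$$\operatorname{Re}f(z)\ge-M\rho(z)^{1/N}\tag{10}$$
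on a closed ball about $z^0$.

(II) Put $\kappa=M\varepsilon^{2-4N}$ and $F=\operatorname{Re}f+\kappa\rho^2$. By (10), on this ball we have $F>0$ where $\rho>\varepsilon^{2N}$, and $F\ge-M\varepsilon^2$ everywhere. Also $F(z^0)=0$.

For $\varepsilon$ smaller than the radius, Ekeland's principle [11] gives a point $z_\varepsilon$ with
$$\|z_\varepsilon-z^0\|\le\varepsilon,\qquad F(z_\varepsilon)\le0,\qquad\|F'(z_\varepsilon)\|\le M\varepsilon .$$
In particular $\rho(z_\varepsilon)\le\varepsilon^{2N}$.

Put $\lambda_k=2\kappa\max\{-G_k(z_\varepsilon),0\}$ and $v_\varepsilon=\sum_k\lambda_ku_k\in S^*$. Then $\mathcal L'_{v_\varepsilon}(z_\varepsilon)=F'(z_\varepsilon)$. Finally,
$$|\lambda|=2\kappa\rho(z_\varepsilon)\le2M\varepsilon^{2-2N},\qquad|\operatorname{Re}\langle g(z_\varepsilon),v_\varepsilon\rangle|=2\kappa\rho(z_\varepsilon)^2\le2M\varepsilon^2.\qquad∎$$

If (5) holds with $N=1$, the $v_\varepsilon$ are bounded, and each of their limit points as $\varepsilon\to0$ is an ordinary Kuhn–Tucker multiplier at $z^0$.
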